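# The Crossover from Rational to Exponential Learning Curves for Perceptrons with Discrete Inputs

Claude

*Autonomous unpublished manuscript*

We consider learning a perceptron from noiseless, uniformly distributed examples when each of its $n$ inputs takes one of $q$ equally spaced values. The domain has only $N=q^n$ points, so by a result of Schuurmans the error of a consistent learner eventually falls exponentially in the sample size $t$. We determine how far this guarantee can be improved. For all sufficiently large $n$, all $q\ge2$ and all $t\ge n$, the best achievable worst case expected error is
$$\Theta\left(\left(\frac nt+\frac nN\right)\left(1-\frac1N\right)^t\right),$$
with absolute constants. The curve is therefore rational until the sample is a constant fraction of the domain. For binary inputs the rational phase also holds for typical fixed targets: for every learner, all but a $2^{-n}$ fraction of the threshold functions force error $\Omega(n/t)$ at *every* sample size from $n$ to a small constant times $2^n$. The main tool is a bound on cell complexities in hyperplane arrangements whose constant is only singly exponential in the dimension.

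## 1. INTRODUCTION

A learning curve records how a learner's expected error depends on the number $t$ of training examples. Cohn and Tesauro [12] measured such curves for neural networks. They found *rational* decay, of order $1/t$, with continuous inputs, and *exponential* decay with binary inputs.

Schuurmans [22] gave a theoretical account of this contrast. When the target and the distribution are held fixed, continuous concept chains force rational convergence, while finite classes permit exponential convergence. In particular, a consistent learner for a finite class $C$ has expected error at most
$$|C|\,(1-p_0)^t, \tag{1}$$
where $p_0$ is the smallest positive distance from the target to another concept [22, Proposition 1]. He also observed, for a finite chain, that the curve looks rational until $t$ reaches the inverse of the gap between concepts [22, Section 5].

### 1.1. *Issue*

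It is natural to apply (1) to the simplest network in the experiments, a single threshold unit with $n$ uniform binary inputs. Here $|C|=2^{\Theta(n^2)}$, and $p_0=2^{-n}$ for every target. The bound is therefore trivial until $t$ is of order $n^22^n$.

This might just be a weakness of the bound. Consider the class of all subsets of the cube with at most $n$ elements. It has the same gap, and nearly the same VC dimension and log-cardinality. Yet the empty hypothesis has error at most $n2^{-n}$ before any example is seen. Outside the case of chains, small gaps need not produce a rational phase.

So we ask whether a better learner, or a better analysis, can bring the exponential phase for perceptrons forward to moderate sample sizes, at least for most targets. The answer is no.

### 1.2. *Results*

In Section 3 we bound the *number* of targets on which any learner can beat the rational rate, for halfspaces on an arbitrary finite set under the uniform distribution (Theorem 1). We then apply this to binary inputs (Theorem 2). For an absolute constant $\eta>0$ and any learner, all but a $2^{-n}$ fraction of the threshold functions have expected error above $\eta n/t$ simultaneously for all $n\le t\le\eta2^n$. The argument also shows that the smallest $\alpha$-cover of the threshold functions has size $(\Theta(1)/\alpha)^n$ throughout the range $n2^{-n}\le\alpha\le1$.

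In Section 4 we allow inputs of any finite precision $q$ and draw the target's weights from a Gaussian distribution (Theorem 3). For large $n$, with probability $1-\delta$, the rational lower bound extends to $t=\eta q^n$, where $\eta$ depends only on $\delta$. It holds simultaneously at any $2^n$ prescribed sample sizes in this range.

In Section 5 we determine the worst case curve, up to absolute constants, for large $n$ and all $t\ge n$. For binary inputs the onset of exponential decay can be moved from the $n^22^n$ given by (1) to order $2^n$, and no further.

### 1.3. *Significance and Related Work*

The fixed-target theory of [22] was developed by Antos and Lugosi [1] and by Bousquet *et al.* [9, 10], who characterized the classes with rational curves. These papers prove lower bounds of order $n/t$ for halfspaces in $\mathbb R^n$, at infinitely many $t$, using distributions of infinite support. Every finite class lies on the exponential side of their classification, which does not locate the crossover.

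For natural distributions, lower bounds of order $n/t$ were proved by Long [20] on the sphere and by Balcan and Long [3] for log-concave distributions. There the distance between two homogeneous halfspaces is comparable to the angle between them, after a linear change of coordinates. This fails on a grid. Statistical mechanical analyses [21] and their rigorous versions [5] give exact curves, but in the limit where $t/n$ is fixed. On the cube, packings of $2^{\Omega(n)}$ threshold functions at constant distance are known (see, e.g., [15]). At the other extreme, the total number of threshold functions was estimated by Zuev [24] and by Kahn, Komlós, and Szemerédi [18]. To our knowledge, the learning curve and the covering numbers had not been determined across the range between these two scales.

We use several existing ideas. Grouping targets by their labels on the sample is due to Benedek and Itai [7], and the sampling step is that of Clarkson and Shor [11]. Our bound on cell complexities adapts the deletion recurrence of Edelsbrunner, Seidel, and Sharir [14] and of Aronov, Matoušek, and Sharir [2]. The latter bounded the sum of squared cell complexities by $O(m^d\log^{\lfloor d/2\rfloor-1}m)$ for $m$ hyperplanes in a *fixed* dimension $d$. We need an estimate that loses only a factor $2^{O(d)}$, and obtain one by using the power $3/2$.

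## 2. FORMAL MODEL

The domain $X$ is a set of $N$ points with the uniform distribution, and concepts are subsets of $X$. A *learner* $L$ maps a sequence of labelled examples to a hypothesis $h\subseteq X$. It may be randomized, it may know the class and the distribution, and its hypotheses are unrestricted. The error of $h$ on a target $c$ is $|h\triangle c|/N$. We write $\mathrm{Err}(L,c,t)$ for the expected error after $t$ independent examples labelled by $c$.

**DEFINITION 1 (Linear Class).** A class $C$ on $X$ is *$d$-linear* if there is a map $\phi:X\to\mathbb R^{d+1}$ and, for each $c\in C$, a vector $w_c$ such that $w_c\cdot\phi(x)>0$ for $x\in c$ and $w_c\cdot\phi(x)<0$ for $x\notin c$.

**DEFINITION 2 (Perceptrons on a Grid).** For $q\ge2$, let $\Lambda_q$ be the arithmetic progression of $q$ numbers with mean 0 and variance 1. The class $H_{n,q}$ on $X=\Lambda_q^n$ consists of the concepts
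$$c_w=\{x: w_0+w_1x_1+\cdots+w_nx_n>0\},\qquad w\in\mathbb R^{n+1}.$$

Thus $\Lambda_2=\{-1,1\}$. In general the elements of $\Lambda_q$ have absolute value less than $\sqrt3$, and their spacing $\sqrt{12/(q^2-1)}$ exceeds $3/q$. Rescaling the inputs to $\{0,\dots,q-1\}$ does not change the class. The class $H_{n,q}$ is $n$-linear, with $\phi(x)=(1,x)$, and has VC dimension $n+1$.

Throughout, $A=2^{17}$. Constants hidden in asymptotic notation are absolute.

## 3. BASIC LOWER BOUND

A learner can always do well on one target by guessing it. We therefore bound how many targets it can do well on.

### 3.1. *Linear Classes*

A $d$-linear class has at most $2(eN/d)^d$ concepts when $N\ge d$. For small $\eta$, the next bound is an exponentially small fraction of this number.

**THEOREM 1 (Linear LB).** *Let $C$ be a $d$-linear class on $N$ points, with $d\ge2$. Let $0<\eta\le1/2$ and $d\le t\le\eta N$. Then for any learner $L$,*
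$$\left|\left\{c\in C:\mathrm{Err}(L,c,t)\le\frac{\eta d}{t}\right\}\right|\le\left(A\,\eta^{1/3}\,\frac Nd\right)^d .$$

*Proof.* We will show that the well-learned targets fall into a few clusters of small diameter, and that a few such clusters cannot contain many concepts.

The second fact is geometric. Each domain point defines a hyperplane in weight space, and the concepts correspond to cells of the resulting arrangement. Call an arrangement of $m\ge d+1$ hyperplanes through the origin of $\mathbb R^{d+1}$ *generic* if any $d+1$ of their normals are linearly independent. Each closed cell $P$ is then a cone over a simple $d$-polytope. We call its extreme rays *vertices*, and denote their number by $v(P)$.

**LEMMA 1.** *For $d\ge2$, every generic arrangement of $m\ge d+1$ hyperplanes in $\mathbb R^{d+1}$ satisfies*
$$\sum_P v(P)^{3/2}\le A^d\binom md .$$

(All lemmas are proved in Appendix A.) The arrangement has $2\binom md$ vertices, so the lemma prevents a small number of cells from accounting for many of them. Random sampling extends this conclusion from cells to clusters of cells.

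**LEMMA 2.** *Let $C$ be $d$-linear on $N\ge d+1$ points, with $d\ge2$, and let $\ell\ge d$. Suppose that $E\subseteq C$ is a union of $M$ sets, in each of which any two concepts differ on at most $\ell$ points. Then*
$$|E|\le\left[M\left(\frac\ell N\right)^d\right]^{1/3}\left(2^{15}\,\frac Nd\right)^d .$$

Now let $G$ be the set of targets counted in the theorem. By Markov's inequality, each $c\in G$ is learned to error at most $2\eta d/t$ with probability at least $1/2$. Hence we can fix the $t$ sample points, and the learner's random choices, so that this accuracy is attained on a set $E\subseteq G$ with $|E|\ge|G|/2$.

Group the members of $E$ by their labels on the sample. By the Schläfli–Cover bound [13], the number of groups is
$$M\le2\sum_{j=0}^d\binom{t-1}{j}\le2\left(\frac{et}{d}\right)^d .$$
Targets in one group receive the same hypothesis. So they differ on at most $\ell=4\eta dN/t$ points, and $\ell\ge d$ because $t\le\eta N$. Since $M(\ell/N)^d\le2(4e\eta)^d$, Lemma 2 gives
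$$|G|\le2^{4/3}\left(2^{15}(4e\eta)^{1/3}\frac Nd\right)^d\le\left(A\eta^{1/3}\frac Nd\right)^d. \qquad ∎$$

The exponent $1/3$ cannot be raised above $1/2$. Take $d$ even, $X=\{1,\dots,N\}$ and $\phi(x)=(1,x,\dots,x^d)$. Every set $c$ of $d/2$ points is represented by the polynomial $\frac12-\prod_{a\in c}(x-a)^2$. With $t=d$ and $\eta=d/N$, the empty hypothesis meets the required accuracy on all these targets, and there are at least $(\eta^{1/2}N/d)^d$ of them.

### 3.2. *Binary Inputs*

Kahn, Komlós, and Szemerédi [18, Section 4] proved that $\log_2|H_{n,2}|=n^2-n\log_2n\pm O(n)$; see also [4, Section 1.4]. Thus there is an absolute constant $0<\gamma\le1$ such that
$$|H_{n,2}|\ge(\gamma\,2^n/n)^n. \tag{2}$$
This count is the only fact about the cube that we need.

**THEOREM 2 (Binary LB).** *There is an absolute constant $\eta>0$ with the following property. For any $n\ge2$ and any learner $L$, all but a $2^{-n}$ fraction of the targets $c\in H_{n,2}$ satisfy*
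$$\mathrm{Err}(L,c,t)>\frac{\eta n}{t}\qquad\text{for every } n\le t\le\eta2^n .$$

*Proof.* Take $\eta=(\gamma/(4A))^3$. By Theorem 1 and (2), the inequality fails at a given $t$ for at most a $4^{-n}$ fraction of the targets. There are at most $2^n$ values of $t$. ∎

The same proof applies to any $d$-linear class with at least $(\gamma N/d)^d$ concepts, and to any $2^d$ prescribed sample sizes in $[d,\eta N]$. This covers halfspaces on any $N$ points in general position in $\mathbb R^d$, where one can take $\gamma=1$ [13]. It also covers every subclass containing a $2^{-Kn}$ fraction of $H_{n,2}$, with $\eta$ depending only on $K$.

We also obtain the covering numbers, which are the quantities used in the distribution-specific bounds of [22, Theorem 8].

**COROLLARY 1.** *For $n\ge2$ and $n2^{-n}\le\alpha\le1$, the least number $M_\alpha$ of balls of radius $\alpha$ that cover $H_{n,2}$ satisfies $M_\alpha^{1/n}=\Theta(1/\alpha)$.*

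*Proof.* Lemma 2 with $\ell=2\alpha N$, together with (2), gives $M_\alpha\ge(2^{-46}\gamma^3/\alpha)^n$. Haussler's bound [16] for VC dimension $n+1$ gives $M_\alpha\le e(n+2)(2e/\alpha)^{n+1}$. The extra factor $1/\alpha$ is at most $2^n$. ∎

## 4. FINITE PRECISION INPUTS

Theorem 2 weights all threshold functions equally, whereas a simulation usually chooses a target by choosing its weights. Simulated "continuous" inputs also lie on a grid, with $q$ large. We now treat both points, with constants that do not depend on $q$. The proof does not use (2).

**THEOREM 3 (Random Weights LB).** *For every $0<\delta<1$ there are $\eta>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $q\ge2$. Let $L$ be any learner, and let $J$ be any set of at most $2^n$ integers in $[n,\eta q^n]$. If $w$ is a standard Gaussian vector in $\mathbb R^{n+1}$, then with probability at least $1-\delta$ the target $c_w\in H_{n,q}$ satisfies*
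$$\mathrm{Err}(L,c_w,t)>\frac{\eta n}{t}\qquad\text{for every }t\in J .$$

*Proof.* Write $w=(a,b)$, where $a=(w_1,\dots,w_k)$ and $b$ consists of the other weights. We will take $k$ proportional to $n$. Theorem 1 bounds the number of well-learned concepts for each $b$. So the main task is to show that, given $b$, the concept $c_w$ usually has very small probability. We do this by showing that the grid points nearest to the target hyperplane confine $a$ to a small ball.

*Construction.* Let $N=q^n$ and $\bar x=(1,x)/\|(1,x)\|$. Let $Y=\{\pm\bar x:x\in X\}$, a set of $2N$ unit vectors. Choose $\varepsilon$ so that a standard normal variable lies in $[-\varepsilon,\varepsilon]$ with probability $n/N$. For large $n$,
$$\varepsilon\le\frac{2n}{N},\qquad\frac{2\varepsilon}{\sqrt{2\pi}}\le e^{\varepsilon^2/2}\,\frac nN. \tag{3}$$
Define
$$S=\{z\in Y:0<w\cdot z\le\varepsilon\}.$$
Then $\mathrm E|S|=n$. A second moment calculation, of the kind used for number partitioning in [19], shows that $S$ has about $n$ elements and that they are nearly orthogonal on average.

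**LEMMA 3.** *There is an absolute constant $B$ such that, for large $n$ and all $q$,*
$$\operatorname{Var}|S|\le Bn,\qquad \mathrm E\sum_{z,z'\in S,\ z\ne z'}(z\cdot z')^2\le Bn .$$

Higher moments are difficult to compute because grid points have linear dependencies. We avoid these by counting only tuples that are far from dependent. Put $\tau=1/1000$. Call a tuple $(z_1,\dots,z_m)\in Y^m$ *separated* if each $z_i$ is at distance at least $1-\tau$ from the span of its predecessors. Information about pairs already guarantees many such tuples.

**LEMMA 4.** *Suppose that $|S|\ge(1-\tau)n$ and that the sum in Lemma 3 is at most $\lambda n$. If $\theta+\sqrt{\theta\lambda}\le\tau^2$ and $m\le\theta n$, then $S^m$ contains at least $((1-2\tau)n)^m$ separated tuples.*

Let $z^{(k)}$ denote the coordinates $1,\dots,k$ of $z$. Call a tuple *one-sided* if some unit vector $u\in\mathbb R^k$ satisfies $u\cdot z_i^{(k)}\ge-1/(4\sqrt n)$ for all $i$.

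**LEMMA 5.** *If $1\le k\le n$ and $m=1000(k+1)$, then at most a $2^{-m/48}$ fraction of the tuples in $Y^m$ are one-sided.*

Now set $\lambda=2B/\delta$ and choose $\theta>0$ as in Lemma 4. Put
$$\kappa=\theta/2000,\qquad k=\lceil\kappa n\rceil,\qquad m=1000(k+1).$$
For large $n$ we have $2\le k\le n$ and $m\le\theta n$. By Lemma 3 and the inequalities of Chebyshev and Markov, the hypotheses of Lemma 4 hold with probability at least $1-\delta/2-O(1/n)$.

For a fixed separated tuple, the Gaussian vector $(w\cdot z_i)_{i\le m}$ has density at most $((1-\tau)\sqrt{2\pi})^{-m}$. By Lemma 5 and (3), the expected number of tuples in $S^m$ that are both separated and one-sided is at most
$$2^{-m/48}(2N)^m\left(\frac{\varepsilon}{(1-\tau)\sqrt{2\pi}}\right)^m\le\left(\frac{2^{-1/48}e^{\varepsilon^2/2}\,n}{1-\tau}\right)^m\le\bigl(0.99\,(1-2\tau)n\bigr)^m$$
for large $n$. Compare this with Lemma 4 using Markov's inequality. With probability at least $1-\delta/2-O(1/n)-0.99^m$, some tuple in $S^m$ is *not* one-sided.

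In that event, for every unit $u\in\mathbb R^k$ there is a $z\in S$ with $u\cdot z^{(k)}<-1/(4\sqrt n)$. Moving $a$ a distance $r=4\sqrt n\,\varepsilon$ or more in direction $u$ makes $w\cdot z$ negative, and so changes the concept. Any ball of radius $r$ in $\mathbb R^k$ has Gaussian measure at most $(r\sqrt{e/k})^k$. Writing $Q_b$ for the distribution of the target given $b$, we conclude from (3) that
$$Q_b(c_w)\le(Kk/N)^k,\qquad K=14\kappa^{-3/2}. \tag{4}$$

Finally, fix $b$. Apart from ties, which have probability zero, the possible targets form a $k$-linear class with
$$\phi(x)=\Bigl(x_1,\dots,x_k,\ w_0+\sum_{i>k}w_ix_i\Bigr).$$
Choose $\eta'\le1/2$ with $AK(\eta')^{1/3}\le4^{-1/\kappa}$, and put $\eta=\kappa\eta'$. For $t\in J$, Theorem 1 shows that at most $(A(\eta')^{1/3}N/k)^k$ of these targets have expected error at most $\eta'k/t$. Those among them that satisfy (4) have total $Q_b$-probability at most $4^{-k/\kappa}\le4^{-n}$.

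Now sum over $t\in J$, average over $b$, and note that $\eta'k\ge\eta n$. The conclusion fails with probability at most $\delta/2+O(1/n)+0.99^m+2^{-n}$, which is below $\delta$ for large $n$. ∎

For $q=2$ the set $J$ can contain every sample size in the range. For larger $q$ we do not claim the bound at all sample sizes simultaneously.

## 5. COMPLETE LEARNING CURVE

It remains to match the lower bounds, and to treat samples larger than $\eta N$. Both steps use standard arguments. Let
$$R(t)=\left(\frac nt+\frac nN\right)\left(1-\frac1N\right)^t,\qquad N=q^n .$$

We use the one-inclusion graph predictor of Haussler, Littlestone, and Warmuth [17]. For a class of VC dimension $D$, it has the following property. For any target and any finite set $W$, at most $D$ points $x\in W$ are predicted wrongly from the labels of $W\setminus\{x\}$.

**Strategy MEM.** Let $T$ be the set of distinct training points. Repeat the observed labels on $T$. Label every other point with the one-inclusion graph predictor trained on $T$.

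**PROPOSITION 4 (Grid UB).** *For every $c\in H_{n,q}$ and $t\ge1$, $\mathrm{Err}(\mathsf{MEM},c,t)\le8R(t)$.*

*Proof.* Let $x$ be an independent uniform test point. A mistake requires $x\notin T$, which has probability $(1-1/N)^t$. Condition on this event. Given $W=T\cup\{x\}$, the point $x$ is uniform on $W$ by symmetry. So the conditional probability of a mistake is at most $(n+1)\,\mathrm E[1/(|T|+1)]$.

Under this conditioning the training points are independent and uniform on $N-1$ points. Each of the first $s=\min(t,\lfloor N/2\rfloor)$ of them is new with conditional probability at least $1/2$. Hence $|T|$ dominates a binomial$(s,1/2)$ variable, and
$$\mathrm E\frac1{|T|+1}\le\frac2{s+1}\le\frac2t+\frac4N .$$
The result follows from $n+1\le2n$. ∎

**PROPOSITION 5 (Tail LB).** *For any learner $L$ and any $t$, the average of $\mathrm{Err}(L,c,t)$ over $c\in H_{n,q}$ is at least $\frac{n+1}{2N}(1-1/N)^t$.*

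*Proof.* The vectors $(1,x)$ span $\mathbb R^{n+1}$ and define distinct hyperplanes. So every cell has at least $n+1$ facets, and crossing a facet changes exactly one label. Hence at least $(n+1)|H_{n,q}|/2$ pairs of concepts differ at a single point $x$.

With probability $(1-1/N)^t$ the sample misses $x$. The learner then sees the same data for both members of the pair, and errs at $x$ for one of them. Each such mistake costs $1/N$, and none is counted twice, since a concept and a point determine the pair. ∎

**COROLLARY 2 (Complete Curve).** *For all sufficiently large $n$, all $q\ge2$ and all $t\ge n$,*
$$\inf_L\ \max_{c\in H_{n,q}}\mathrm{Err}(L,c,t)=\Theta(R(t)).$$
*For $q=2$ the same holds with the maximum replaced by the average over $H_{n,2}$.*

*Proof.* The upper bound is Proposition 4. For $t\le\eta N$ we have $R(t)\le2n/t$. In this range use Theorem 3 with $\delta=1/2$ and $J=\{t\}$, or Theorem 2 for the average. For $t>\eta N$ use Proposition 5, since then $n/t+n/N\le(1+1/\eta)\,n/N$. ∎

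## 6. DISCUSSION AND RESEARCH DIRECTIONS

For perceptrons under the uniform distribution, the exponent in (1) cannot be improved in the worst case. Its prefactor can be reduced from $|C|$ to order $n/t+n/N$, and no further. The scaling effect that Schuurmans identified for a finite chain thus holds in high dimension, where it is already present with one bit per input.

It follows that, for large $n$, binary inputs alone do not produce exponential curves at polynomial sample sizes. Such curves require special targets. This is consistent with the experiments in [12], which used highly structured targets such as majority, and with the early exponential convergence known for binary weights [6]. Our constants are very poor, however (Theorem 2 uses $\eta=2^{-57}\gamma^3$). The results concern growth with $n$, and give no numerical prediction at the sizes used in those experiments.

Two questions seem natural. The first is whether the leading constant computed for continuous inputs in [21] remains valid on the cube throughout $n\ll t\ll2^n$. The second is whether Theorem 1 extends to networks with hidden units, where the regions of weight space are no longer convex.

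## APPENDIX A: PROOFS OF LEMMAS

*Proof of Lemma 1.* For a cell $P$ of a generic arrangement in $\mathbb R^{j+1}$, and $i\le j$, let $f_i(P)$ be the number of its faces of codimension $i$. Thus $v(P)=f_j(P)$. Let $Z_i(m,j)$ be the maximum of $\sum_Pf_i(P)^{3/2}$ over generic arrangements of $m\ge j+1$ hyperplanes in $\mathbb R^{j+1}$. We use two facts.

**P1.** *$f_i(P)\le2^jv(P)$, and $v(P)\le2f_{\lfloor j/2\rfloor}(P)$.*

**P2.** *For $1\le i<j$ and $m\ge j+2$,*
$$\left(1-\frac{3i}{2m}\right)Z_i(m,j)\le Z_i(m-1,j)+Z_i(m-1,j-1).$$

Given these, we argue by induction on $d$. For $d=2$ we have $v(P)=f_1(P)$. Also $Z_1(3,2)=8\cdot3^{3/2}\le72$ and $Z_1(m-1,1)=2^{5/2}(m-1)\le6(m-1)$. Since
$$12(m-1)(m-2)+6(m-1)=\left(1-\frac3{2m}\right)12m(m-1),$$
P2 gives $Z_1(m,2)\le12m(m-1)$ for all $m\ge3$, which suffices.

For $d\ge3$, put $i=\lfloor d/2\rfloor$ and $r=\lceil3i/2\rceil$. Then $r>i$ and $2\le r\le5d/6$. (Check $d=3,4,5$ directly, and use $r\le3d/4+1/2$ for $d\ge6$.) The induction will pass from dimension $r$ to dimension $d$ in one step, which is what keeps the constant singly exponential.

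For $r\le j\le d$ and $m\ge j+1$, define $y(m,j)=Z_i(m,j)/\binom mr$. Because $\binom{m-1}r=(1-r/m)\binom mr$ and $r\ge3i/2$, P2 implies
$$y(m,j)\le y(m-1,j)+y(m-1,j-1)\qquad(j>r,\ m\ge j+2).$$

There are two boundary cases. By P1 and the lemma in dimension $r$,
$$y(m,r)\le(2^{3/2}A)^r\le2^{31d/2}.$$
When $m=j+1$ there are $2^{j+1}$ cells, each with at most $2^{j+1}$ faces, so
$$y(j+1,j)\le2^{5(d+1)/2}\le2^{31d/2}.$$
Pascal's rule now gives $y(m,j)\le2^{31d/2}\binom{m-r}{j-r}$. By P1,
$$\sum_Pv(P)^{3/2}\le2^{3/2}\,2^{31d/2}\binom mr\binom{m-r}{d-r}=2^{3/2}\,2^{31d/2}\binom dr\binom md\le2^{17d}\binom md .$$

*Proof of P1.* In a simple $j$-polytope every face contains a vertex, and every vertex lies in $2^j$ faces. This gives the first bound. The second is Seidel's argument [23]. Choose a generic height function. At each vertex, at least $\lceil j/2\rceil$ edges go up or at least that many go down. So the vertex is the bottom or the top of a face of dimension $\lceil j/2\rceil$. Each face has one bottom and one top.

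*Proof of P2.* For a cell $Q$ and a hyperplane $H$ of the arrangement, let $g(Q,H)$ count the faces of $Q$ of codimension $i$ that do not lie in $H$. Every face of codimension $i$ lies in exactly $i$ hyperplanes, so the average of $g(Q,H)$ over $H$ is $(1-i/m)f_i(Q)$. By the inequalities of Jensen and Bernoulli, some $H$ satisfies
$$\sum_Qg(Q,H)^{3/2}\ge\left(1-\frac{3i}{2m}\right)\sum_Qf_i(Q)^{3/2}. \tag{5}$$

Delete this $H$, and consider a cell $P$ of the remaining arrangement. If $H$ misses the interior of $P$, then $P$ contributes at most $f_i(P)^{3/2}$ to the left side of (5).

Otherwise $H$ cuts $P$ into two cells $Q^+$ and $Q^-$. The section $F=P\cap H$ is a cell of the generic arrangement of $m-1$ hyperplanes induced in $H$. Write $g^\pm=g(Q^\pm,H)$. Then $g^\pm$ counts the codimension $i$ faces of $P$ that meet the corresponding open side of $H$. A face that meets both sides intersects $H$ in a face of $F$ of codimension $i$, and different faces give different intersections. Hence
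$$g^+,g^-\le f_i(P),\qquad g^++g^-\le f_i(P)+f_i(F).$$
Since $s\mapsto s^{3/2}$ is increasing and convex, it follows that
$$(g^+)^{3/2}+(g^-)^{3/2}\le f_i(P)^{3/2}+f_i(F)^{3/2}.$$
Summing over $P$ bounds the left side of (5) by $Z_i(m-1,j)+Z_i(m-1,j-1)$. ∎

*Proof of Lemma 2.* Definition 1 imposes finitely many strict inequalities. So we may perturb $\phi$ until the $N$ hyperplanes $\phi(x)^\perp$ are generic. Distinct concepts then occupy distinct cells, and two concepts differ at $x$ exactly when $\phi(x)^\perp$ separates their cells.

From each of the $M$ sets choose a concept, and call its weight vector the *center* of that set. For each $c\in E$ mark one vertex of its cell. A vertex belongs to $2^d$ cells, so at least $2^{-d}|E|$ distinct vertices are marked. To each marked vertex we can assign a center from which at most $\ell$ hyperplanes strictly separate it.

Keep each hyperplane independently with probability $p=d/(2\ell)\le1/2$. Say that a marked vertex *survives* if the $d$ hyperplanes containing it are kept, and those strictly separating it from its center are not. Since $1-p\ge4^{-p}$, this has probability at least
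$$p^d(1-p)^\ell\ge(p/2)^d .$$

Suppose that $m$ hyperplanes are kept and $V$ vertices survive. If $m\ge d+1$, each survivor is a vertex of the new cell that contains its center. There are at most $M$ such cells, so Hölder's inequality and Lemma 1 give
$$V\le M^{1/3}\left[A^d\binom md\right]^{2/3}.$$
This also holds for $m=d$, when $V\le2$, and for $m<d$, when $V=0$. Now $\mathrm E\binom md=p^d\binom Nd\le(epN/d)^d$. By Jensen's inequality,
$$(p/4)^d\,|E|\le\mathrm EV\le M^{1/3}\left(\frac{AepN}{d}\right)^{2d/3}.$$
Substituting $p=d/(2\ell)$ and using $4\cdot2^{1/3}(eA)^{2/3}\le2^{15}$ proves the lemma. ∎

*Proof of Lemma 3.* Let $x,x'$ be independent uniform grid points, and let $\rho=\bar x\cdot\bar x'$. Note that $|\rho|<1$ whenever $x\ne x'$.

**P3.** *Uniformly in $q$, $\ \mathrm E\bigl[\rho^2(1-\rho^2)^{-1/2};\ x\ne x'\bigr]=O(1/n)$.*

For fixed $x\ne x'$, the pair $(w\cdot\bar x,w\cdot\bar x')$ has density at most $1/(2\pi\sqrt{1-\rho^2})$. By (3), both points contribute an element to $S$ with probability at most
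$$e^{\varepsilon^2}(n/N)^2(1-\rho^2)^{-1/2}.$$
Multiplying by $\rho^2$, summing over pairs and applying P3 gives the second claim. For the first, use $(1-\rho^2)^{-1/2}\le1+\rho^2(1-\rho^2)^{-1/2}$ to get
$$\mathrm E|S|^2\le n+e^{\varepsilon^2}n^2\bigl(1+O(1/n)\bigr)=n^2+O(n).$$
The last step uses $\varepsilon\le2n2^{-n}$.

*Proof of P3.* The coordinates of $x$ and $x'$ are independent, with mean 0, variance 1 and absolute value at most $\sqrt3$. By Hoeffding's inequality, $\|x\|^2$ and $\|x'\|^2$ are both at least $n/2$, except with probability $e^{-\Omega(n)}$. When they are, $|\rho|\le2|1+x\cdot x'|/n$. Since $\mathrm E(1+x\cdot x')^2=n+1$, we obtain $\mathrm E\rho^2=O(1/n)$. This bounds the contribution from $|\rho|\le1/2$. Another application of Hoeffding's inequality gives $\Pr(|\rho|>1/2)=e^{-\Omega(n)}$.

The parallelogram spanned by $(1,x)$ and $(1,x')$ has area at least $\|x-x'\|$. Therefore
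$$(1-\rho^2)^{-1/2}\le\frac{1+3n}{\|x-x'\|}.$$
Let $h>3/q$ be the grid spacing. For $s<h$ the event $0<\|x-x'\|\le s$ is empty. For $s\ge h$ its probability is at most $((2s/h+1)/q)^n\le s^n$. Integrating this tail bound gives $\mathrm E[\|x-x'\|^{-2};\,x\ne x']\le3$ for $n\ge3$. By the Cauchy–Schwarz inequality, the contribution from $|\rho|>1/2$ is at most $\sqrt3\,(1+3n)\,e^{-\Omega(n)}$. ∎

*Proof of Lemma 4.* The Gram matrix of $S$ is $I+\Delta$, where $\Delta$ has squared Frobenius norm at most $\lambda n$. Its nonzero eigenvalues are those of $\sum_{z\in S}zz^{\mathsf T}$. Let $\Pi$ be the orthogonal projection onto any subspace of dimension at most $m$. Then $\sum_z\|\Pi z\|^2$ is at most the sum of the $m$ largest eigenvalues, so
$$\sum_{z\in S}\|\Pi z\|^2\le m+\sqrt{m\lambda n}\le\tau^2n .$$
Hence at most $\tau n$ elements of $S$ have $\|\Pi z\|^2>\tau$. All the others are at distance at least $\sqrt{1-\tau}\ge1-\tau$ from the subspace. A separated tuple can therefore be built one entry at a time, with at least $(1-2\tau)n$ choices at each step. ∎

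*Proof of Lemma 5.* A uniform element of $Y$ has the form $z=\sigma\bar x$, where $\sigma$ is a random sign. Then $z^{(k)}=\xi/\|(1,x)\|$, where $\xi=\sigma(x_1,\dots,x_k)$ is uniform on $\Lambda_q^k$ and $\|(1,x)\|\le2\sqrt n$. So for a one-sided tuple, the independent points $\xi_1,\dots,\xi_m$ all miss a halfspace $\{\xi:u\cdot\xi<-1/2\}$ with $\|u\|=1$.

For every unit $u$, the variable $u\cdot\xi$ is symmetric, with second moment 1 and fourth moment at most 3. By the Paley–Zygmund inequality, each such halfspace has probability at least $3/32>1/12$.

We now apply the $\epsilon$-net bound [8]. For a class of VC dimension $D$ and $m\ge\max(D,8/\epsilon)$, the probability that $m$ independent points miss some set of probability greater than $\epsilon$ is at most $2(2em/D)^D2^{-\epsilon m/2}$. With $D=k+1$, $\epsilon=1/12$ and $m=1000(k+1)$, this is
$$2(2000e)^{k+1}2^{-m/24}\le2^{-m/48}. \qquad ∎$$
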